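# Logarithmically Many Samples Suffice to Learn Online Allocation Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample paths a learner needs in order to match the guarantees that online allocation policies attain when the distribution of independent arrivals is known. The results hold for every downward-closed constraint on $n$ options. First, if $\alpha$-selectable online contention resolution is possible with known request probabilities, then $(1-\varepsilon)\alpha$-selectability is possible from $O(\log(n/\varepsilon)/(\alpha\varepsilon^2))$ samples. Second, any competitive ratio $\alpha$ against the fluid relaxation can be matched up to a factor $1-\varepsilon$ from essentially as many samples, even with unbounded values. For constant $\alpha$ and small $\varepsilon\ge n^{-1/5}$, we prove matching lower bounds, so the sample complexity of both tasks is $\Theta(\log n/\varepsilon^2)$. The upper bounds are information-theoretic. Their proof converts the live arrivals, online, into an exact draw from a known product distribution.

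## 1. Introduction

Many sequential decision problems consist of accepting or declining randomly arriving opportunities under a known constraint. Examples include selling airline itineraries, matching riders to drivers, and admitting jobs to a server. For independent arrivals with a known distribution, a large literature gives policies with constant-factor guarantees. In practice the distribution is seen only through past sample paths. Each path may take a whole selling season to collect, while the number of distinct opportunities can be enormous.

Sample-based versions of these guarantees have mostly been obtained one constraint at a time. For contention resolution, in which every request must be served with a prescribed probability, the known polylogarithmic bounds rely on the structure of matroids (Fu et al. 2024, Feldman et al. 2025).

**An example.** An airline sells itineraries, each using at most $L$ flight legs. With known demand, it can earn a $1/(L+1)$ fraction of the fluid linear program (Ma et al. 2020). Suppose that there are $n$ pairs of an itinerary and a booking time, and that only $O(\log n)$ seasons have been recorded. Most requests of the next season may then be absent from the data. A policy built for the empirical distribution promises nothing about them.

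This leads to three questions:

1. *Can the known-distribution guarantee be learned from few samples, whatever the constraint?*
2. *Does the answer depend on whether we protect each request or only the total reward?*
3. *What is the optimal number of samples?*

### 1.1 Contributions

Table 1 summarizes the answers.

| Guarantee | Result | Section | Number of samples |
|---|---|---|---|
| Per request | Lower bound (a matroid, $\alpha=1/2$) | 5.1 | $\Omega(\log(n\varepsilon^4)/\varepsilon^2)$ |
| Per request | Upper bound (every constraint) | 5.2 | $O(\log(n/\varepsilon)/(\alpha\varepsilon^2))$ |
| Total reward | Lower bound (rank three, $\alpha=1/2$) | 6.1 | $\Omega(\log(n\varepsilon^2)/\varepsilon^2)$ |
| Total reward | Upper bound (every constraint) | 6.2 | $O(\log(n/(\alpha\varepsilon))/(\alpha\varepsilon^2))$ |

*Table 1. Samples needed to attain $(1-\varepsilon)\alpha$ when $\alpha$ is attainable with a known distribution.*

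**Simulating a known distribution.** By minimax duality, we may assume that the distribution is drawn from a known prior. The learner then faces correlated arrivals, to which existing policies do not apply. We remove the correlation by discarding some requests and inserting fictitious ones. After a random number of samples, this costs little (Theorem 1).

**Per-request guarantees.** Every online contention resolution guarantee can be learned from logarithmically many samples (Theorem 3). For matroids this gives the optimal constants $1/2$ in known order and $1-1/e$ in random order, up to a factor $1-\varepsilon$. The dependence on $n$ and $\varepsilon$ is tight (Theorem 2).

**Reward guarantees.** The same holds for prophet inequalities against the fluid relaxation, with no dependence on the range or support of the values (Theorem 5). The rate is tight even when feasible sets have at most three elements (Theorem 4).

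**Paper organization.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the simulation. Sections 5 and 6 treat the two guarantees. Longer proofs are in the appendices.

**Notation.** Logarithms are natural, $(z)_+=\max\{z,0\}$, and $\bot$ stands for "no option."

## 2. Related work

**Contention resolution.** Contention resolution schemes are due to Chekuri et al. (2014), and their online form to Feldman et al. (2016). Lee and Singla (2018) related them by duality to fluid, or ex-ante, prophet inequalities.

The closest work to ours concerns matroids. Fu et al. (2022) showed that constantly many samples cannot give constant selectability. Fu et al. (2024) obtained selectability $1/4-\varepsilon$ from $O_\varepsilon(\log^4 n)$ samples. Feldman et al. (2025) reduced this to $O_\varepsilon(\log\rho\,\log^2\log\rho)$ for rank $\rho$, against a known lower bound of $\Omega(\log\rho)$. Our results cover all constraints and preserve the optimal constant. The matroid schemes retain three advantages: they are efficient, they tolerate an order chosen with full hindsight, and the last bound depends only on the rank.

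**Prophet inequalities from samples.** This subject began with Azar et al. (2014). Constantly many samples suffice for choosing a single item (Rubinstein et al. 2020, Cristi and Ziliotto 2024). Single-sample guarantees are now known for matroids (OpenAI 2026, Abdi et al. 2026) and combinatorial auctions (Chawla and Dang 2026a,b). These results use the structure of the constraint and concern only total reward. For arbitrary bounded problems on product distributions, Guo et al. (2021) give a bound linear in the total support size of the marginals.

**Techniques that we borrow.** Conditioning on a random number of observations to reduce correlation is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Feeding an algorithm surrogate inputs with the law it expects appears in Hartline et al. (2011). Lemma 3 uses the square-root likelihood argument from density estimation (Zhang 2006). We use the sample maximum as a threshold, as Rubinstein et al. (2020) do. Our first lower bound hides one overloaded part among many, as in Fu et al. (2022).

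## 3. Formal Setup

### 3.1 Online Allocation with Independent Arrivals

An *allocation problem* has three ingredients.

- A set $E$ of $n$ options, partitioned into nonempty periods $E_1,\dots,E_T$.
- A downward-closed family $\mathcal F$ of feasible subsets of $E$. It contains every singleton, and each member has at most one option per period.
- A convex, downward-closed relaxation $X\subseteq[0,1]^E$. It contains the indicator of every feasible set, and $\sum_{e\in E_t}x_e\le1$ for all $x\in X$ and all $t$.

Each period carries an observation, and the observations are independent. Periods arrive one at a time, under one of two models.

- *Known order.* The order has a known law and is independent of the observations. This includes fixed and uniformly random orders.
- *Unknown order.* An unknown, possibly randomized rule chooses the next period from the periods and observations so far.

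When period $t$ arrives, the policy sees its observation and may irrevocably take one option of $E_t$. The options taken must form a feasible set on every input. Our upper bounds hold in both models, and our lower bounds use a fixed known order.

### 3.2 Samples and Performance Objectives

A *sample* is an independent copy of the whole path, including its order. The learner receives $N$ samples and then acts on a fresh *live* path. Guarantees are averaged over the samples, the live path, and the policy's coins.

**Per-request guarantee.** The observation in period $t$ is a request in $E_t\cup\{\bot\}$, equal to $e$ with probability $x_e$, where $x\in X$. Only requested options may be taken. A policy is *$\alpha$-selectable for $x$* if it takes each $e$ with probability at least $\alpha x_e$. In the unknown-order model, this must hold for every arrival rule.

The problem *admits* $\alpha\in(0,1]$ if for every $x\in X$ there is an $\alpha$-selectable policy $S_x$ that knows $x$ and uses no samples. We call $S_x$ a *scheme*.

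**Reward guarantee.** The observation in period $t$ is a vector $V_t=(V_e)_{e\in E_t}$ of nonnegative integrable values, with an arbitrary joint law. Taking $e$ earns $V_e$. The fluid benchmark is
$$
\mathrm{LP}=\sup\ \sum_t\sum_{e\in E_t}\mathbb E\big[V_e\,\mathbf 1\{C_t=e\}\big].
$$
The supremum is over randomized functions $C_t\in E_t\cup\{\bot\}$ of $V_t$ whose marginals $x_e=\mathbb P(C_t=e)$ form a vector in $X$. The choices of the best feasible set in hindsight have marginals in $X$. Hence $\mathrm{LP}$ is at least the expected hindsight optimum.

### 3.3 Modeling Assumptions

**The benchmark.** We match the worst-case guarantee of an informed policy. Matching the optimal policy for each distribution requires $\Omega(n)$ samples.

To see this, let periods $i=1,\dots,m$ offer two options $a_i^0,a_i^1$ of value 1. The last period has options $b_i^0,b_i^1$ for all $i$, and $b_i^z$ conflicts with $a_i^z$. For a hidden $\theta\in\{0,1\}^m$ and a uniform index $I$, only $b_I^{\theta_I}$ is valuable, with value $m$. Knowing $\theta$, one earns $2m$. For uniform $\theta$, each index absent from the samples contributes at most $3/2$ in expectation. A learner therefore earns at most $(3m+N)/2$.

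**Computation.** Our policies solve finite games of exponential size. We make no claim about running time.

## 4. Simulating a Known Distribution

### 4.1 Duality and the Equivalence of the Two Guarantees

**Lemma 1.** *Fix $N$ and finite observation sets. Let $(u_i)$ be a family of functions of the policy, each affine under randomization. Suppose that for every finitely supported law on $i$, some policy has $\mathbb E_i u_i\ge0$. Then one policy has $u_i\ge0$ for all $i$.*

*Proof.* There are finitely many deterministic policies, so their mixtures form a compact simplex. By von Neumann's minimax theorem, any finitely many of the closed sets $\{u_i\ge0\}$ intersect. By compactness, they all do. ∎

The following form of the duality of Lee and Singla (2018) shows that one constant governs both objectives.

**Proposition 1.** *In the known-order model, a problem admits $\alpha$ if and only if, for every known value distribution, the optimal online reward is at least $\alpha\,\mathrm{LP}$.*

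*Proof.* Given rules $C_t$ with marginals $x\in X$, pass them as requests to $S_x$. This earns at least $\alpha$ times their value.

Conversely, fix $x\in X$ and a probability vector $w$ on $E$. Draw requests from $x$, and give a requested option $e$ value $w_e$ and all other options value 0. Then $\mathrm{LP}\ge\sum_e w_ex_e$. So some policy that takes only requested options satisfies $\sum_e w_e(\mathbb P(e\text{ taken})-\alpha x_e)\ge0$. Apply Lemma 1. ∎

### 4.2 The Posterior Simulation Policy

We handle both objectives through one model. Each period has a finite set of signals that contains $E_t$. A *signal model* $\theta$ specifies an arrival rule and independent pairs $(Z_t,C_t)$. The signal $Z_t$ is observed, and the *mark* $C_t\in E_t\cup\{\bot\}$ is hidden. We impose two conditions:

- The vector $x(\theta)$ given by $x_e(\theta)=\mathbb P_\theta(C_t=e)$ lies in $X$.
- If $Z_t=e\in E_t$, then $C_t=e$. We call such a signal a *firm request*.

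For a policy and $e\in E_t$, let $g_e(\theta)$ be the probability that it takes $e$ when the live signal $Z_t$ is overwritten by $e$. By independence, this equals $\mathbb P_\theta(e\text{ taken}\mid Z_t=e)$ whenever the latter is defined.

**Algorithm 1 (posterior simulation).** The inputs are a finitely supported prior on $\theta$, a parameter $\gamma\in(0,1/4]$, and $N$ samples.

1. Draw $k$ uniformly from $\{0,\dots,N\}$ and retain only the first $k$ samples. Let $\bar x$ be the posterior mean of $x(\theta)$. Set $\tilde x_e=(1-\gamma)\bar x_e+\gamma/n$ and start the scheme $S_{\tilde x}$.
2. When period $t$ is announced, and before reading $Z_t$, compute the posterior law $y$ of $C_t$ given the retained samples and the live history.
3. Read $Z_t$ and draw a proposal $c$ from the updated posterior law of $C_t$. On a firm request $e$, set $c=e$.
4. With probability $\kappa_c=\min\{1,\tilde x_c/y_c\}$, *keep* the proposal and set $D_t=c$. Otherwise draw $D_t$ from the law on $E_t\cup\{\bot\}$ proportional to $(\tilde x-y)_+$.
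5. Pass $D_t$ to $S_{\tilde x}$. Take $c$ if it was kept and the scheme accepts it. Return to step 2.

Here $\tilde x_\bot=1-\sum_{e\in E_t}\tilde x_e$, and $\kappa_c=1$ if $y_c=0$. If a needed posterior is undefined, the policy takes nothing from then on.

The vector $\tilde x$ lies in $X$, because $X$ is convex and contains the unit vectors. The options taken are a subset of those accepted by the scheme, so they are feasible.

For the analysis, draw $\theta$ and then $N+1$ independent paths. For a given $k$, let path $k+1$ serve as the live path. Let $\mathcal H_k$ be generated by the first $k$ paths. For $e\in E_t$, let $\mathcal G_{k,e}$ also include path $k+1$ up to the announcement of period $t$, without $Z_t$. The keeping probability $\kappa_{k,e}$ is $\mathcal G_{k,e}$-measurable. Let $A_{k,e}$ be the conditional probability, given $\mathcal G_{k,e}$, that the scheme would accept $D_t=e$.

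**Lemma 2.** *Suppose that the problem admits $\alpha$. For $e\in E_t$, Algorithm 1 satisfies:*

*(a) $\mathbb E[A_{k,e}\mid\mathcal H_k]\ge\alpha$.*

*(b) $g_e(\theta)=\frac1{N+1}\sum_{k=0}^N\mathbb E[\kappa_{k,e}A_{k,e}\mid\theta]$.*

*(c) For any function $r$ of the signal, $\mathbb E[r(Z_t)\mathbf 1\{e\text{ taken}\}]=\mathbb E[s(\theta)g_e(\theta)]$, where $s(\theta)=\mathbb E_\theta[r(Z_t)\mathbf 1\{C_t=e\}]$.*

*Proof.* Given $\mathcal G_{k,e}$ and all earlier coins, the proposal has law $y$. Step 4 is a maximal coupling, so $D_t$ has conditional law $\tilde x$.

Now condition only on $\mathcal H_k$. The conditional law of the next period, given the earlier periods and their requests $D$, defines an arrival rule. In the known-order model it is the known rule. Neither the order nor $D$ depends on the scheme's coins. The scheme therefore receives a valid input with marginals $\tilde x$. Since $\tilde x_e>0$, its guarantee gives (a).

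Given $\mathcal G_{k,e}$, the scheme's willingness to accept $e$ depends only on coins that are independent of $\theta$, of $Z_t$, and of the current proposal and keeping coins. A proposal $e$ is thus taken with probability $\kappa_{k,e}A_{k,e}$, which gives (b).

Finally, $(Z_t,c)$ and $(Z_t,C_t)$ have the same law given $\mathcal G_{k,e}$. Hence
$$
\mathbb E[r(Z_t)\mathbf 1\{c=e\}\mid\mathcal G_{k,e}]=\mathbb E[s(\theta)\mid\mathcal G_{k,e}].
$$
Multiplying by $\kappa_{k,e}A_{k,e}$ and averaging gives (c). ∎

The simulation is exact only on average over the posterior. An option that matters under the true $\theta$ could still be blocked or discarded too often. Either failure requires the live path to move a posterior mean appreciably. The live path is distributed like the next sample, and the relevant posterior means can move only logarithmically often. This yields the following theorem, proved in Appendix A.

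**Theorem 1.** *Suppose that the problem admits $\alpha$. Let $\theta$, possibly carrying extra labels, have a finitely supported prior. Let $B\ge1$, and let $h_e(\theta)\in[0,B]$ satisfy $\sum_e\mathbb E h_e=1$. If*
$$
N\ge\frac{5\log(nB/\gamma)}{\alpha\gamma^2},
$$
*then Algorithm 1 satisfies $\sum_e\mathbb E[h_e(\theta)g_e(\theta)]\ge(1-4\gamma)\alpha$.*

## 5. Learning with Per-Request Guarantees

### 5.1 Lower Bound on Sample Complexity

**Theorem 2.** *Let $n$ be a multiple of 3 and $0<\varepsilon\le1/24$. There is a matroid problem on $n$ options that admits $1/2$, and in which any policy that is $(1-\varepsilon)/2$-selectable for all $x\in X$ needs*
$$
N+1\ge\frac{\log(12n\varepsilon^4)}{576\,\varepsilon^2}.
$$

The instance has $m=n/3$ groups $(a_j,b_j,c_j)$, which arrive in this order, one option per period. A feasible set has at most one option from each group, except that a single group may contribute two. This is a transversal matroid, with a private slot for each group and one shared slot. Let $X$ be its polytope. Lee and Singla (2018) prove that every matroid polytope admits $1/2$ in any fixed known order.

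In the hard distributions, every group fills its private slot in expectation, and one hidden group is slightly overloaded. The learner must give that group the shared slot with noticeable probability. Appendix B contains the proof.

### 5.2 Sample-Efficient Policy

**Theorem 3.** *Suppose that the problem admits $\alpha$, and let $\varepsilon\in(0,1)$. If*
$$
N\ge\frac{80\log(4n/\varepsilon)}{\alpha\varepsilon^2},
$$
*then there is a single policy, using $N$ samples, that is $(1-\varepsilon)\alpha$-selectable for every $x\in X$.*

*Proof.* Let both the signal and the mark equal the request. Index the constraints by pairs $(\theta,e^*)$, with $u_{\theta,e^*}=g_{e^*}(\theta)-(1-\varepsilon)\alpha$. For a finitely supported prior on these pairs, apply Theorem 1 with $h_e=\mathbf 1\{e=e^*\}$, $B=1$ and $\gamma=\varepsilon/4$. Algorithm 1 takes only requested options and has $\mathbb E u_{\theta,e^*}\ge0$. Lemma 1 completes the proof. ∎

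## 6. Learning with Reward Guarantees

With values, the learner must also decide which options are worth proposing, and it cannot compute the fluid solution. The hidden marks of Section 4.2 stand for that solution.

### 6.1 Lower Bound on Sample Complexity

**Theorem 4.** *Let $n=3\cdot2^\ell+3$ with $\ell\ge2$, and let $0<\varepsilon\le1/216$. There is a problem with $n$ options, five periods, and feasible sets of size at most three that admits $1/2$. In this problem, any policy that earns $(1-\varepsilon)\mathrm{LP}/2$ for all value distributions needs*
$$
N\ge\frac{\log(n\varepsilon^2/6)}{10368\,\varepsilon^2}.
$$

Put $G=\mathbb F_2^\ell$, $M=2^\ell$, $\chi_j(a)=(-1)^{\langle j,a\rangle}$ and $\Delta=72\varepsilon\le1/3$. The periods arrive in increasing order:

- $E_1$ and $E_2$ are copies of $G$.
- $E_3$ and $E_4$ are copies of $\{-1,1\}$.
- $E_5$ is a copy of $G\setminus\{0\}$.

A feasible set has at most one option from each of $E_1\cup E_2$, $E_3\cup E_4$ and $E_5$. If it has three options, with labels $a,s,j$, then we require $\chi_j(a)s=-1$.

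For $j\ne0$, define $x^j$ as follows. On each of $E_1,E_2$ it is $(1+\Delta\chi_j(a))/M$. On each of $E_3,E_4$ it is the law $\nu$ with $\nu(1)=3/4$. On $E_5$ it is the unit mass at $j$. Let $X$ be the downward closure of the convex hull of the $x^j$ and the indicators of feasible sets.

Early acceptances are slightly biased toward blocking option $j$, which is rare and valuable. An informed policy can cancel this bias. A learner must first identify a noisy parity. Appendix C.1 contains the proof.

### 6.2 Sample-Efficient Policy

**Theorem 5.** *Suppose that the problem admits $\alpha$, and let $\varepsilon\in(0,1/2]$. There is a single policy, using*
$$
N=O\!\left(\frac{\log(n/(\alpha\varepsilon))}{\alpha\varepsilon^2}\right)
$$
*samples, whose expected reward is at least $(1-\varepsilon)\alpha\,\mathrm{LP}$ for every value distribution.*

The policy uses a few samples to set a threshold. Values above it are rare and become firm requests. The other values are rounded to a finite grid, whose size does not enter Theorem 1. Appendix C.2 contains the proof.

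### 6.3 Consequences for Specific Constraints

Table 2 lists constants that standard problems are known to admit, directly or through Proposition 1. Theorems 3 and 5 attain each of them, up to a factor $1-\varepsilon$, for both guarantees.

| Constraint and relaxation | Order | $\alpha$ | Reference |
|---|---|---|---|
| Matroid, matroid polytope | fixed | $1/2$ | Lee and Singla (2018) |
| Matroid, matroid polytope | random | $1-1/e$ | Lee and Singla (2018) |
| Knapsack, capacity inequality | fixed | $1/(3+e^{-2})$ | Jiang et al. (2022) |
| Matching with edge arrivals, degree inequalities | fixed / random | $0.344$ / $0.474$ | MacRury et al. (2023) |
| Itineraries of at most $L$ legs, leg capacities | fixed | $1/(L+1)$ | Ma et al. (2020) |

*Table 2. Known-distribution constants that transfer to the sample model.*

## 7. Conclusion and Future Work

For constant $\alpha$, $\Theta(\log n/\varepsilon^2)$ samples replace knowledge of the distribution in online contention resolution and in fluid prophet inequalities. Several questions remain. We do not know whether the factor $1/\alpha$ is necessary, or when the policies can be computed efficiently. Our arrival rules cannot see the future or the policy's decisions. Finally, Theorem 5 does not cover ratios that hold against the hindsight optimum but fail against the fluid relaxation.

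## Appendix A. Proof of Theorem 1

We first bound the relative upward movement of a positive martingale.

**Lemma 3.** *Let $M_0,\dots,M_p$ be a martingale with values in $[c,1]$, where $c>0$. Put $\Phi=\sum_{i=1}^p(1-M_{i-1}/M_i)_+^2$. Then $\mathbb E\exp(\Phi/9)\le c^{-1/2}$.*

*Proof.* For $R>0$, put $\varphi=(1-1/R)_+^2$. Then $\varphi\le\min\{1,(\log R)^2\}$, so
$$
\frac{1+R}{2\sqrt R}=\cosh\big(\tfrac12\log R\big)\ge1+\frac\varphi8\ge\exp(\varphi/9).
$$
Apply this to the ratios $R_i=M_i/M_{i-1}$, each of which has conditional mean one. We obtain
$$
\mathbb E\Big[\sqrt{M_p/M_0}\,\exp(\Phi/9)\Big]\le\mathbb E\prod_i\frac{1+R_i}2=1.
$$
Since $M_p/M_0\ge c$, the claim follows. ∎

For each option $e$, we use the filtration
$$
\mathcal H_0\subseteq\mathcal G_{0,e}\subseteq\mathcal H_1\subseteq\dots\subseteq\mathcal H_N\subseteq\mathcal G_{N,e}. \tag{1}
$$

**Step 1: the loss from discarded proposals.** The conditional expectations of $(1-\gamma)x_e(\theta)+\gamma/n$ along (1) form a martingale in $[\gamma/n,1]$. Its value at $\mathcal H_k$ is $\tilde x_{k,e}$. Its value at $\mathcal G_{k,e}$ is $\tilde y_{k,e}=(1-\gamma)y_{k,e}+\gamma/n$. Put $\psi_{k,e}=(1-\tilde x_{k,e}/\tilde y_{k,e})_+$. Since $\tilde y_{k,e}\ge(1-\gamma)y_{k,e}$,
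$$
\kappa_{k,e}\ge(1-\gamma)(1-\psi_{k,e}). \tag{2}
$$

Let $\Phi_e=\sum_k\psi_{k,e}^2$. Lemma 3 gives $\mathbb E\exp(\Phi_e/9)\le\sqrt{n/\gamma}$. The weights $h_e$ define a probability measure on pairs of an option and an outcome. Jensen's inequality under that measure yields
$$
\sum_e\mathbb E[h_e\Phi_e]\le9\log\sum_e\mathbb E\big[h_e\exp(\Phi_e/9)\big]\le9\log\big(nB\sqrt{n/\gamma}\big)\le\tfrac{27}2\log(nB/\gamma). \tag{3}
$$

**Step 2: the loss from blocking.** Define
$$
H_{k,e}=\mathbb E[h_e\mid\mathcal H_k],\qquad H'_{k,e}=\mathbb E[h_e\mid\mathcal G_{k,e}],\qquad \delta_{k,e}=\mathbb E\Big(\sqrt{H'_{k,e}}-\sqrt{H_{k,e}}\Big)^2.
$$
The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and the martingale property give
$$
\delta_{k,e}\le\mathbb E[H'_{k,e}\log H'_{k,e}]-\mathbb E[H_{k,e}\log H_{k,e}].
$$
By convexity of $z\log z$, the corresponding increments at the other steps of (1) are nonnegative. So is the increment from the last step to $h_e$ itself. Telescoping gives
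$$
\sum_{e,k}\delta_{k,e}\le\sum_e\big(\mathbb E[h_e\log h_e]-\mathbb E h_e\log\mathbb E h_e\big)\le\log B+\log n. \tag{4}
$$

For $a,b\ge0$ we have $a\ge(1-\gamma)b-(\sqrt a-\sqrt b)^2/\gamma$. The variable $A_{k,e}\in[0,1]$ is $\mathcal G_{k,e}$-measurable. With Lemma 2(a), these facts give
$$
\mathbb E[h_eA_{k,e}]=\mathbb E[H'_{k,e}A_{k,e}]\ge(1-\gamma)\alpha\,\mathbb E h_e-\delta_{k,e}/\gamma. \tag{5}
$$

**Step 3: combining the bounds.** For $A\in[0,1]$ we have $A\psi\le\gamma A+\psi^2/(4\gamma)$. Together with (2) and (5), this gives
$$
\mathbb E[h_e\kappa_{k,e}A_{k,e}]\ge(1-\gamma)^3\alpha\,\mathbb E h_e-\frac{\delta_{k,e}}\gamma-\frac{\mathbb E[h_e\psi_{k,e}^2]}{4\gamma}.
$$
Sum over $e$ and average over $k$. By Lemma 2(b), (3) and (4),
$$
\sum_e\mathbb E[h_eg_e]\ge(1-3\gamma)\alpha-\frac{5\log(nB/\gamma)}{\gamma(N+1)}\ge(1-4\gamma)\alpha.\qquad∎
$$

## Appendix B. Proof of Theorem 2

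Put $\Delta=12\varepsilon\le1/2$. Let $x^0$ equal $(\frac12,\frac12-\frac\Delta2,\frac\Delta2)$ on each group. Obtain $x^j$ from $x^0$ by raising the coordinate of $a_j$ to $\frac12+\Delta$.

Each $x^j$ lies in $X$. Indeed, choose one option per group according to $x^0$. If $a_j$ was not chosen, add it with probability $2\Delta$. The resulting set is feasible and has marginals $x^j$.

Fix a policy that is $(1-\varepsilon)/2$-selectable for every $x^j$. Let $\mathbb P_j$ be the law of its samples, live path and coins under $x^j$. Let $I_a$ and $I_b$ indicate that it takes $a_j$ and $b_j$. Let $I_c$ indicate that it would take $c_j$ if requested. Selectability gives
$$
\mathbb E_j[I_a+I_b+I_c]\ge\frac{1-\varepsilon}2\Big(2+\frac\Delta2\Big)=(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon.
$$
Feasibility bounds the sum by 2, so it equals 2 with probability at least $\varepsilon$. Independently, $c_j$ is requested with probability $6\varepsilon$. Hence the event $\Omega_j$ that group $j$ contributes two options has $\mathbb P_j(\Omega_j)\ge6\varepsilon^2$.

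The events $\Omega_j$ are disjoint, so $\mathbb P_0(\Omega_j)\le1/m$ for some $j$. The likelihood ratio $d\mathbb P_j/d\mathbb P_0$ has second moment $(1+4\Delta^2)^{N+1}$. By the Cauchy–Schwarz inequality,
$$
36\varepsilon^4\le\mathbb P_j(\Omega_j)^2\le\frac{\exp(4\Delta^2(N+1))}m.
$$
Substituting $m=n/3$ and $\Delta=12\varepsilon$ proves the theorem. ∎

## Appendix C. Proofs for Reward Guarantees

### C.1 Proof of Theorem 4

**Step 1: the problem admits $1/2$.** A scheme for $x$ gives a scheme for every smaller vector, by inserting fictitious requests in empty periods. It therefore suffices to treat
$$
x=(1-u)\sum_jw_jx^j+uz,
$$
where $u\in[0,1]$, $w$ is a probability vector, and $z$ is a mixture of feasible indicators. Label a request $e$ *regular* with probability $(1-u)\sum_jw_jx^j_e/x_e$.

Put $\omega=\sum_jw_j\chi_j$, $\mu=(1+\Delta\omega)/M$ and $f=\omega/(1+\Delta\omega)$. For $l\ne0$, orthogonality of the characters gives
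$$
\sum_a\mu(a)f(a)=0,\qquad\sum_a\mu(a)f(a)\chi_l(a)=w_l,\qquad\sum_a\mu(a)\chi_l(a)=\Delta w_l. \tag{6}
$$

The scheme acts as follows.

1. It selects period 1 or 2 by a fair coin and accepts any request there.
2. On seeing period 3, it selects that period with probability $q$, and period 4 otherwise. It accepts any request in the selected period.
3. It accepts the request of period 5 whenever this is feasible.

We set $q=1/2$, with one exception. If the scheme has accepted a regular request $a$ and period 3 has a regular request $s$, then
$$
q=\frac12-\frac{2\Delta}3f(a)\Big(s-\frac12\Big).
$$
This is a probability, because $|q-1/2|\le\Delta/(1-\Delta)\le1/2$.

By (6), each request of period 3 is accepted with probability $1/2$. Since $\nu$ has mean $1/2$, period 4 is selected with probability $1/2$ whatever happened in periods 1 and 2. It remains to bound the probability that an option $l\in E_5$ is blocked.

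Suppose first that $q$ were always $1/2$. The two accepted labels would be independent, with subprobability laws $(1-u)\mu+u\rho$ and $(1-u)\nu+u\rho'$. Here $\rho$ and $\rho'$ have mass at most $1/2$. The blocking probability would be at most
$$
(1-u)^2\Big(\frac12+\frac{\Delta w_l}4\Big)+u(1-u)+\frac{u^2}4\le\frac12+(1-u)^2\frac{\Delta w_l}4.
$$
The actual choice of $q$ leaves blocking through period 4 unchanged. By (6) and $\sum_s\nu(s)(s-\frac12)s=\frac34$, it changes blocking through period 3 by
$$
(1-u)^2\sum_{a,s}\mu(a)\nu(s)\Big(q-\frac12\Big)\frac{1+\chi_l(a)s}2=-(1-u)^2\frac{\Delta w_l}4.
$$
Thus $l$ is blocked with probability at most $1/2$.

**Step 2: the hard value distributions.** Fix $j\ne0$ and $\eta\in(0,1)$. In each of the first four periods, one option is drawn from $x^j$ and has value 1. Call their labels $a_1,a_2,s_3,s_4$. In period 5, option $j$ has value $1/\eta$ with probability $\eta$. All other values are zero. Then $\mathrm{LP}\ge5$.

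Let $I$ indicate that the policy takes a valuable option in periods 1–2, with label $a$. Let $I'$ indicate the same for periods 3–4, with label $s$. Since $I+I'\le1+II'$, the expected reward is at most
$$
\mathbb E\Big[I+I'+1-II'\,\frac{1+\chi_j(a)s}2\Big]\le2+\frac12\mathbb E Y_j,\qquad Y_j=II'(1-\chi_j(a)s).
$$
Setting the period-5 values of all samples to zero changes $\mathbb EY_j$ by at most $2N\eta$. Write $\mathbb E_j$ for expectation after this change, so that $\mathbb E_jY_j$ does not depend on $\eta$. Letting $\eta\to0$, the assumed guarantee gives
$$
\mathbb E_jY_j\ge1-5\varepsilon\quad\text{for every }j\ne0. \tag{7}
$$

**Step 3: averaging over the hidden parity.** Let $\mathbb E_0$ refer to uniform labels in periods 1 and 2. Let $L_j$ be the likelihood ratio of the $2N$ such labels in the samples. Then $\mathbb E_0L_j=1$ and $\mathbb E_0L_j^2=(1+\Delta^2)^{2N}$. Define
$$
\lambda(v)=\frac1{M-1}\sum_{j\ne0}L_j\chi_j(v),\qquad\xi^2=\frac{(1+\Delta^2)^{2N}}{M-1}.
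$$
Each of $v=a_1$, $a_2$ and $a_1+a_2$ is uniform and independent of the samples. Orthogonality therefore gives $\mathbb E_0|\lambda(v)|\le\xi$ for each of them.

For $a\in\{a_1,a_2\}$, expand
$$
(1+\Delta\chi_j(a_1))(1+\Delta\chi_j(a_2))(1-s\chi_j(a))
$$
in $1,\chi_j(a_1),\chi_j(a_2),\chi_j(a_1+a_2)$. The constant coefficient is $1-\Delta s$. The other three do not depend on $j$ and have absolute value at most $4/3$. Since $\mathbb E_0\min\{s_3,s_4\}=1/8$,
$$
\frac1{M-1}\sum_{j\ne0}\mathbb E_jY_j\le\mathbb E_0\big[\lambda(0)(1-\Delta\min\{s_3,s_4\})\big]+4\xi=1-\frac\Delta8+4\xi.
$$
With (7) and $\Delta=72\varepsilon$, this forces $\xi\ge\varepsilon$. Hence $2N\Delta^2\ge\log((M-1)\varepsilon^2)$. The theorem follows from $M-1\ge n/6$. ∎

### C.2 Proof of Theorem 5

We first treat finite signals with known payoffs $r_e(z)\in[0,1]$. For a signal model $\theta$ and a policy, put
$$
s_e(\theta)=\mathbb E_\theta[r_e(Z_t)\mathbf 1\{C_t=e\}],\qquad R(\theta)=\sum_t\sum_{e\in E_t}\mathbb E_\theta[r_e(Z_t)\mathbf 1\{e\text{ taken}\}].
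$$

**Lemma 4.** *Suppose that the problem admits $\alpha$. Let $\gamma\in(0,1/4]$, $\eta\in(0,1)$ and $\beta=(1-4\gamma)\alpha$. Some policy using $O(\log(n/(\gamma\eta))/(\alpha\gamma^2))$ samples satisfies, for every signal model $\theta$,*
$$
g_e(\theta)\ge\beta-\eta\quad\text{for all }e,\qquad R(\theta)\ge\beta\sum_es_e(\theta)-\eta.
$$

*Proof.* Put $\Lambda=(n+1)/\eta$. For each $\theta$ and $b\in[0,\Lambda]^E$, consider the constraint
$$
\sum_eb_eg_e(\theta)+R(\theta)\ge\beta\sum_e(b_e+s_e(\theta))-\eta. \tag{8}
$$
Fix a finitely supported prior on $(\theta,b)$ and run Algorithm 1. By Lemma 2(c), the left side has mean $\sum_e\mathbb E[(b_e+s_e)g_e]$.

Let $W=\sum_e\mathbb E[b_e+s_e]$. If $W\le\eta$, then (8) holds in the mean trivially. Otherwise it holds in the mean by Theorem 1, with $h_e=(b_e+s_e)/W$ and $B=(\Lambda+1)/\eta$. Lemma 1 now gives one policy that satisfies all the constraints (8).

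Taking $b=0$ gives the bound on $R$. Taking $b$ to be $\Lambda$ times a unit vector, and using $R\le n$, gives the bound on $g_e$. ∎

To prove Theorem 5, assume $\mathrm{LP}>0$ and set
$$
\gamma=\varepsilon/11,\qquad m=\lceil\gamma^{-2}\rceil,\qquad K=\lceil nm/\gamma^2\rceil,\qquad\eta=\alpha\gamma^2/m.
$$

**Step 1: choosing a threshold.** Let $U_t=\max_{e\in E_t}V_e$ and $p(s)=\sum_t\mathbb P(U_t>s)$. Let $\tau$ be the largest value in $m$ preliminary samples. We claim that, with probability at least $1-2\gamma$,
$$
p(\tau)\le\gamma\qquad\text{and}\qquad\tau\le m\,\mathrm{LP}/\gamma. \tag{9}
$$

For the first inequality, let $\tau_1=\inf\{s\ge0:p(s)\le\gamma\}$. Right-continuity gives $p(\tau_1)\le\gamma$. If $\tau_1>0$, then $\sum_t\mathbb P(U_t\ge\tau_1)\ge\gamma$. Independence then gives $\mathbb P(\tau<\tau_1)\le\exp(-\gamma m)\le\gamma$.

For the second inequality, singletons are feasible, so $\mathbb E\tau\le m\,\mathbb E\max_tU_t\le m\,\mathrm{LP}$. Markov's inequality completes the claim.

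**Step 2: the policy.** If $U_t>\tau$, let $Z_t$ be the firm request for an option of largest value, with ties broken in a fixed way. Firm requests have payoff $r_e=0$. Otherwise let $Z_t$ be the vector of payoffs $r_e=\lfloor KV_e/\tau\rfloor/K$, read as zero if $\tau=0$.

Run the policy of Lemma 4 on these signals, using fresh samples. The signal sets and payoffs do not depend on $\tau$, so one such policy serves for all $\tau$. The total number of samples is as stated in the theorem.

**Step 3: the marks.** Condition on a threshold that satisfies (9). Choose fluid rules $C_t^*$ with marginals $x^*\in X$ and value at least $(1-\gamma)\mathrm{LP}$. On a firm request, put $C_t=Z_t$. Otherwise put $C_t=C_t^*$ with probability $1-\gamma$, and $C_t=\bot$ with probability $\gamma$.

By (9), the marginals of $C$ are dominated by $(1-\gamma)x^*+\gamma v$ for some $v\ge0$ with $\|v\|_1\le1$. They therefore lie in $X$. An arrival rule that depends on past values induces a randomized rule that depends on past signals. We thus have a signal model.

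Let $b_e=\mathbb E[V_e\mathbf 1\{Z_t=e\}]$. The marks have total value at least $(1-\gamma)^2\mathrm{LP}$, and rounding loses at most $n\tau/K\le\gamma\,\mathrm{LP}$. Hence
$$
\sum_eb_e+\tau\sum_es_e\ge(1-3\gamma)\mathrm{LP}.
$$

**Step 4: the reward.** Decisions depend on $V_t$ only through $Z_t$. The conditional expected reward is therefore at least $\sum_eb_eg_e+\tau R$. By Lemma 4 and (9), this is at least
$$
(\beta-\eta)(1-3\gamma)\mathrm{LP}-\eta\tau\ge\big[(1-5\gamma)(1-3\gamma)-\gamma\big]\alpha\,\mathrm{LP}\ge(1-9\gamma)\alpha\,\mathrm{LP}.
$$
Rewards are nonnegative, and (9) holds with probability at least $1-2\gamma$. The expected reward is thus at least $(1-11\gamma)\alpha\,\mathrm{LP}=(1-\varepsilon)\alpha\,\mathrm{LP}$. ∎
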